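# Sharp exponents for certification with a threshold tolerance

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine how many evaluations of a black-box response are needed to certify that its probability of failure is below $p$, when a mean margin and a sensitivity bound are known and a tolerance is allowed on the failure threshold. Let the concentration-of-measure bound on the probability of failure be $p^{r^2}$ and let the tolerance be the fraction $t/r$ of the margin, with $0<t\le r<1$ fixed and $p\to0$. For Lipschitz responses of $n\gg\log(1/p)$ Gaussian inputs, the minimax number of evaluations is $p^{-w^2+o(1)}$ with $w=\sqrt{1-r^2+t^2}-t$. For responses with prescribed, uniformly small McDiarmid subdiameters, the answer is instead $w=\sqrt{1-r^2}-t$, provided that $t/\sqrt{1-r^2}+2\sqrt{t/r}\le1$; for larger tolerances we give upper and lower bounds (Theorem 3.1). The upper bounds come from an algorithm whose number of evaluations does not depend on $n$ (Theorem 4.3). In the Gaussian case two batches of experiments attain the optimal exponent, and one batch cannot do so if $t<r$ (Section 5).

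## 1. INTRODUCTION

Lucas, Owhadi and Ortiz [1] suggested basing certification on McDiarmid's inequality [2]. If a response $f$ of independent inputs has McDiarmid diameter at most $D$, and its mean exceeds the failure threshold $\theta$ by at least $M$, then

$$\mu[f\le\theta]\le H:=\exp(-2M^2/D^2).\tag{1}$$

When $H$ is below the target $p$, no further experiment is needed. Otherwise (1) certifies nothing, and Monte Carlo sampling takes about $1/p$ experiments however narrowly (1) has missed. Sullivan, Topcu, McKerns and Owhadi [3] looked for a method between these extremes that would remain usable with many inputs. They sharpened (1) by recursive partitioning and proved convergence, but their method needs global optimization on every box, and they proved no bound on its cost. This leaves open how many experiments certification actually requires once $M$ and $D$ are known.

We study this question with a tolerance $\delta>0$. A procedure must reject a system that fails with probability at least $p$. It must accept a system for which even the *near failure* $[f<\theta+\delta]$ has probability below $p$. Let $N$ be the least number of experiments for which this is possible. We prove that, to leading order as $p\to0$,

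$$\log N\sim\left(\sqrt{\log\frac Hp}-\frac{\sqrt2\,\delta}{D}\right)^2,\tag{2}$$

provided that no input carries much of the diameter and $\delta$ lies in an explicit range. For Lipschitz functions of many Gaussian inputs, which obey the same inequality (1), we prove for all $0<\delta\le M$ that

$$\log N\sim\left(\sqrt{\log\frac Hp+\frac{2\delta^2}{D^2}}-\frac{\sqrt2\,\delta}{D}\right)^2.\tag{3}$$

Section 2 specifies the limit. Since (2) and (3) differ, the concentration inequality alone does not determine the cost of certification.

Several lines of earlier work are related. Optimal uncertainty quantification [4] seeks the best bound implied by given information; our concern is the cost of obtaining more. For Lipschitz responses in a fixed dimension, Bernard *et al.* [5] give a partitioning scheme with the optimal error $N^{-1/(n-1)}$, a rate that degenerates as $n$ grows. Subset simulation [6] and importance sampling [7] are the usual tools for rare events. Their efficiency guarantees need mixing or structural information, and the difficulty of obtaining guarantees for black boxes is discussed in [8].

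The closest results that we know are [9, 10]. Etesami, Mahloujifar and Mahmoody [9] make concentration in product spaces algorithmic, at a cost polynomial in $n$ and in the reciprocal of the measure of the target set. The preprint [10] determines the query cost of sampling exactly from a Lipschitz exponential tilt of a Gaussian measure. Their tasks are different from certification.

As the tolerance shrinks, (2) and (3) both tend to $\log(H/p)$. This is the value that exponential tilting suggests, and we claim no novelty for it. The new content is the dependence on $\delta$, which is not obtained by combining tilting with isoperimetry (Example 3.2). Our algorithm builds two coupled inputs: it measures sensitivities along one and uses them to steer the other.

Some ingredients are borrowed. Biasing a block of inputs by means of random continuations is used in tampering attacks [9, 11]. Our analysis treats relative entropy as the cost of a control, as do Dupuis and Wang [7] and Lehec [12], and it proceeds block by block in the spirit of Marton [13]. The lower bounds use the standard device of a hidden random direction.

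## 2. NOTATION AND BACKGROUND

The $j$th *McDiarmid subdiameter* $\mathscr D_j[f]$ is the supremum of $|f(x)-f(y)|$ over points that differ only in coordinate $j$. We consider two classes of measurable responses, each subject to $\mathbb E[f]\ge\theta+M$.

* **Class $\mathscr B$.** The measure $\mu$ is uniform on $[0,1]^n$, and $\mathscr D_j[f]\le D_j$ for given $D_j$. We put $D^2:=\sum_jD_j^2$.
* **Class $\mathscr G$.** The measure $\mu$ is standard Gaussian on $\mathbb R^n$, and $f$ is $(D/2)$-Lipschitz in the Euclidean norm.

Inequality (1) holds in both classes, by the following standard result.

**Theorem 2.1 ([2, 14]).** *Suppose that $v$ has subdiameters at most $2s_j$ under a product measure, with $\sum_js_j^2=s^2$, or that $v$ is $s$-Lipschitz under a standard Gaussian measure. Then*
$$\mathbb E\exp(a(v-\mathbb Ev))\le\exp(a^2s^2/2)\quad\text{for all }a\in\mathbb R.$$
*In particular, $\operatorname{Var}v\le s^2$.*

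A *procedure* is a randomized algorithm that evaluates $f$ exactly at adaptively chosen points and then either certifies or declines. It is *valid* if, for every $f$ in the class,

* it certifies with probability at most $1/3$ when $\mu[f\le\theta]\ge p$;
* it certifies with probability at least $2/3$ when $\mu[f<\theta+\delta]<p$.

Let $N$ be the least worst-case number of evaluations of a valid procedure. A *batch* is a set of evaluation points that are all chosen before any of their values is seen.

We use the normalized quantities

$$T:=2\log\frac1p,\qquad r:=\frac{2M}{D\sqrt T},\qquad t:=\frac{2\delta}{D\sqrt T},\qquad\rho:=\sqrt{1-r^2},$$

and the normalized response

$$F:=\frac{2\sqrt T}{D}(\theta+M-f).$$

Then $H=p^{r^2}$ and $\mathbb E[F]\le0$. Failure is the event $[F\ge rT]$, and near failure is $[F>(r-t)T]$. In class $\mathscr G$, $F$ is $\sqrt T$-Lipschitz. In class $\mathscr B$, its subdiameters are at most $2s_j$, where $s_j:=\sqrt T D_j/D$ and $\sum_js_j^2=T$.

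All limits are taken as $p\to0$ with $0<t\le r<1$ fixed. The other data may vary with $p$. The *high-dimensional regime* is

$$\max_js_j\to0\ \text{ in class }\mathscr B,\qquad n/T\to\infty\ \text{ in class }\mathscr G.\tag{4}$$

For equal subdiameters, both conditions say that $n\gg\log(1/p)$.

## 3. THE COST OF CERTIFICATION

Define
$$w_{\mathscr G}:=\sqrt{\rho^2+t^2}-t,\qquad w_{\mathscr B}:=\rho-t.$$

**Theorem 3.1 (minimax exponents).** *Fix $0<t\le r<1$ and let $p\to0$ in the regime (4).*

*(a) In class $\mathscr G$, $N=p^{-w_{\mathscr G}^2+o(1)}$. This exponent is attained with two batches.*

*(b) In class $\mathscr B$, $N=p^{-w_{\mathscr B}^2+o(1)}$, provided that*
$$\frac t\rho+2\sqrt{\frac tr}\le1.\tag{5}$$

*(c) In class $\mathscr B$, whether or not (5) holds,*
$$p^{-\max\{w_{\mathscr B},\,1-r\}^2+o(1)}\le N\le p^{-w_{\mathscr G}^2+o(1)}.$$

*(d) In either class, a valid procedure that uses one batch needs at least $p^{-(1-t)^2+o(1)}$ evaluations.*

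The upper bounds follow from Theorem 4.3 and the lower bounds from Proposition 5.1. All proofs are collected in the Appendix. Some restriction such as (5) is necessary in (b): at $t=r$ the bounds in (c) agree, and give $w=1-r>w_{\mathscr B}$.

**Example 3.2.** Suppose that (1) gives only $H=\sqrt p$, so that $r^2=1/2$. Let $t=0.1$, a tolerance of about 14% of the margin. Then (5) holds. The cost is $p^{-0.369}$ in class $\mathscr B$ and $p^{-0.377}$ in class $\mathscr G$, with exponents rounded to three places. A design fixed in advance needs at least $p^{-0.81+o(1)}$ experiments.

For comparison, consider the following heuristic count. By Gaussian isoperimetry [14], if failures have probability $p$ then near failures have probability at least $p^{(1-t)^2+o(1)}$. Tilting toward them should save their concentration bound $p^{(r-t)^2}$. The resulting exponent is $\rho^2-2t(1-r)$, which is $0.441$ here. The true Gaussian exponent is $\rho^2-2tw_{\mathscr G}$, which is strictly smaller whenever $t<r$.

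## 4. A TWO-PATH SAMPLING ALGORITHM

Fix $\sigma\in(0,1]$ and let $T\ge1$. We first write $F$ as a function of $k\le3T/\sigma^2$ independent *blocks* with laws $\mu_1,\dots,\mu_k$. Block $i$ has a size $\sigma_i\le\sigma$, with $\sum_i\sigma_i^2=T$, and a class $\mathscr C_i$ of mean-zero functions.

* In class $\mathscr B$, assume that $\max_js_j\le\sigma$. Group consecutive inputs greedily, subject to $\sigma_i^2:=\sum_{j\text{ in block }i}s_j^2\le\sigma^2$. Adjacent blocks have $\sigma_i^2+\sigma_{i+1}^2>\sigma^2$, which gives the bound on $k$. The class $\mathscr C_i$ consists of the mean-zero functions of the block with subdiameters at most $2s_j$.
* In class $\mathscr G$, take $k=\lceil T/\sigma^2\rceil$. Write the input as $k^{-1/2}(x_1+\dots+x_k)$, with independent standard Gaussian vectors $x_i\in\mathbb R^n$. Here $\sigma_i^2=T/k$, and $\mathscr C_i$ consists of the mean-zero $\sigma_i$-Lipschitz functions.

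If all blocks but the $i$th are frozen and the mean is subtracted, $F$ becomes an element of $\mathscr C_i$. Each $\mathscr C_i$ is closed under averaging, and Theorem 2.1 applies to its elements with $s=\sigma_i$. We continue to write $\mu$ for the joint law of the blocks, and $\mu_{>i}$ for the law of those after the $i$th.

The algorithm has two settings:

* **Setting I**, for either class: $w=w_{\mathscr G}$, $\varepsilon=t/\sqrt{\rho^2+t^2}$, $\lambda=0$.
* **Setting II**, for class $\mathscr B$ under (5): $w=w_{\mathscr B}$, $\varepsilon=t/\rho$, $\lambda=(1-\varepsilon)^2/2$.

In both settings, put
$$\kappa:=1-\varepsilon=\frac{w}{w+t},\qquad\tau:=\exp\left(-\tfrac12(1-\varepsilon\rho^2-w^2)T\right),\qquad J:=\lceil\sigma^{-4}\rceil,$$
and let $\eta>0$ be a small slack. One trial builds a *pilot* $Y$ and a *probe* $X$.

**PILOT Algorithm (one trial)**

(1) For $i=1,\dots,k$, given the earlier blocks $X_{<i}$ and $Y_{<i}$:

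 (a) Independently draw $\xi,\xi'$ from $\mu_i$, and $J$ pairs $(\zeta^l,z^l)$ from $\mu_i\otimes\mu_{>i}$.

 (b) Define
$$\hat g(x):=\frac1J\sum_{l=1}^J\big(F(Y_{<i},x,z^l)-F(Y_{<i},\zeta^l,z^l)\big),$$
and let $G(x)$ be $r\hat g(x)$ truncated to $[-\frac12,\frac12]$. Evaluate $G$ at $\xi$ and $\xi'$, and set $q:=(G(\xi')-G(\xi))_+$.

 (c) Set $(X_i,Y_i)=(\xi',\xi')$ with probability $\lambda q$, $(\xi',\xi)$ with probability $(1-\lambda)q$, and $(\xi,\xi)$ otherwise.

 (d) Set $W_i:=1/(1+G(X_i))$.

(2) Evaluate $F(X)$ and set $W:=\prod_iW_i$. If $F(X)\ge(r-t-\eta)T$, raise an *alarm* with probability $\min\{1,W/\tau\}$.

A trial uses $3Jk+1=O(T)$ evaluations for fixed $\sigma$, whatever the value of $n$. In setting I the pilot is an ordinary sample from $\mu$. Step (1) of all trials can then be run as one batch, and step (2) as a second.

The analysis asks how lucky the draws $\xi$ must be for the probe to reach a near failure. In one block, $g$ will be the increment of the Doob martingale of $F$ along the pilot, and $u$ a perturbation of $\mu_i$ that leads to failure. If chance perturbs the density of $\xi$ by $h$, then those of the probe and pilot are perturbed by approximately $h+rg$ and $h+\lambda rg$. Their shortfalls relative to $u$ are measured against two functions $\chi,\psi\in\mathscr C_i$. The following lemma chooses $h$. Norms and inner products are those of $L^2(\mu_i)$.

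**Lemma 4.1 (one block).** *Let $\chi,\psi,g\in\mathscr C_i$ and $u\in L^2(\mu_i)$. In either setting there is an $\alpha\in[0,1]$, depending measurably on these data, such that*
$$h:=\kappa\big(u-rg-\alpha\varepsilon r(\psi-g)\big)$$
*and*
$$\mathscr E:=\|u\|^2+r^2\sigma_i^2-2r\langle\psi,u-h-\lambda rg\rangle-2r\langle g,h+\lambda rg\rangle\tag{6}$$
*satisfy*
$$\|h\|^2\le\frac{w^2}{\rho^2}\,\mathscr E,\tag{7a}$$
$$\langle\chi,u-h-rg\rangle\le\frac t2\left(\frac{\mathscr E}{\rho^2}+\sigma_i^2\right),\tag{7b}$$
$$\|h+rg\|^2\le\kappa\|u\|^2+\varepsilon r^2\sigma_i^2.\tag{7c}$$

The margin assumption, applied along the pilot, will bound the sum of $\mathscr E$ over the blocks by about $\rho^2T$. The three inequalities then control, respectively, the probability of the required luck, the final value of the probe, and its weight.

**Proposition 4.2 (one trial).** *Fix $r$, $t$, a setting and $\eta>0$. There are $\sigma\in(0,1]$ and $T_0$ such that, for all $T\ge T_0$ and every response written in blocks as above:*

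*(a) $\mathbb P[\text{alarm}]\le\tau^{-1}e^{\eta T}\mu[F\ge(r-t-\eta)T]$;*

*(b) if $\mu[F\ge rT]\ge p$, then $\mathbb P[\text{alarm}]\ge\exp(-(w^2/2+\eta)T)$.*

We repeat the trial, with a slightly reduced tolerance, and certify if no alarm occurs.

**Theorem 4.3 (upper bound).** *Fix $0<t\le r<1$, a setting and $\gamma>0$. There are $c,\sigma,p_0>0$ with the following property. Let $p<p_0$, and in class $\mathscr B$ suppose that $\max_js_j\le\sigma$. Then there is a procedure with at most $p^{-w^2-\gamma}$ evaluations that certifies*

* *with probability at most $\exp(-p^{-c})$ if $\mu[f\le\theta]\ge p$;*
* *with probability at least $1-2p^c$ if $\mu[f<\theta+\delta]\le p^{1-c}$.*

*In setting I it uses two batches. In class $\mathscr G$ no condition on $n$ is needed. In class $\mathscr B$, $\mu$ may be any product measure that can be sampled.*

## 5. LOWER BOUNDS

The difficult responses depend on a visible statistic $U$ and on a statistic $V$ that involves hidden signs $\omega_j\in\{\pm1\}$. In class $\mathscr B$, let $R_1,R_2$ be the first two Rademacher functions on $[0,1]$, and put
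$$U:=\sum_js_jR_1(x_j),\qquad V:=\sum_js_j\omega_jR_2(x_j).$$
In class $\mathscr G$, write $x=(x_1,x')$ and put
$$U:=\sqrt T\,x_1,\qquad V:=\sqrt{T/(n-1)}\;\omega\cdot\Pi x'.$$
Here $\Pi$ is the nearest-point projection onto the centered ball of radius $\sqrt{n-1}+(nT)^{1/4}$. It prevents a procedure from gaining by evaluations far from the origin.

For $v>0$ let $V^*:=(V-vT)_+$, and consider the following normalized responses.

| Case | Class | Range of $v$ | $F_1$ |
|---|---|---|---|
| (i) | $\mathscr G$ | $0<v<w_{\mathscr G}$ | $\min\{\sqrt{1-t^2/r^2}\,U+(t/r)V^*-1,\ (r-t)T+V^*\}$ |
| (ii) | $\mathscr B$ | $0<v<w_{\mathscr B}$ | $\min\{U,\ (r-t)T+V^*\}$ |
| (iii) | $\mathscr B$ | $0<v<1-r$ | $V^*-1$ |
| (iv) | either | $r-t<v<1-t$ | $\min\{V,\ (r-t)T\}+V^*$ |

In each case, $F_0$ is obtained by replacing $V^*$ with zero. It has no near failures, and it agrees with $F_1$ unless $V>vT$.

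**Proposition 5.1.** *In the regime (4), for fixed $v$ in the ranges (i)–(iii), every valid procedure for the corresponding class needs at least $p^{-v^2+o(1)}$ evaluations. In range (iv), the same holds for procedures with one batch.*

## 6. OUTLOOK

### 6.1. Partitions

Conditioning on a box preserves independence. Theorem 4.3 can therefore be applied on each box $A$ of a rectangular partition with a fixed number $m$ of boxes, using the target $p/(m\mu(A))$, whenever the local data satisfy its hypotheses. The exponent $1-c$ in that theorem absorbs the factor $m$. This suggests choosing the partitions of [3] to minimize the resulting experimental cost. We have not studied that optimization problem.

### 6.2. Larger tolerances and dominant inputs

We have not determined the exponent in class $\mathscr B$ when (5) fails and $t<r$. Nor do we treat responses for which some $s_j$ stays bounded away from zero, since the proof relies on small blocks.

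### 6.3. Finite budgets

The results concern exponents as $p\to0$. The constants in the proofs are large, and we make no claim about performance at moderate $p$.

## 7. CONCLUSIONS

When a concentration bound misses its target, its margin and sensitivity data still reduce the number of experiments needed for certification. In the high-dimensional regime, the optimal exponent is given by (3) for Gaussian Lipschitz responses and, under (5), by (2) for responses with bounded differences. Both exponents are attained by one sampling scheme, whose number of evaluations is independent of the number of inputs.

## APPENDIX A: PROOFS

### Proof of Lemma 4.1

Put
$$y:=u-rg,\qquad e:=\psi-g,\qquad d:=y-h,$$
$$S:=\sigma_i^2-\|\psi\|^2,\qquad P:=2(\sigma_i^2-\langle\psi,g\rangle).$$
Elements of $\mathscr C_i$ have norm at most $\sigma_i$, so $S\ge0$ and $P\ge\|e\|^2$. Expanding (6) gives
$$\mathscr E=\|y\|^2-2r\langle d,e\rangle+r^2\big[(1-2\lambda)(\|e\|^2+S)+\lambda P\big].\tag{A1}$$

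If $\alpha=0$, then $h=\kappa y$, $d=\varepsilon y$ and $h+rg=\kappa u+\varepsilon rg$. In that case (7c) follows from convexity. Inequalities (7a) and (7b) also follow, provided that
$$\|y\|^2\le(w+t)^2\,\mathscr E/\rho^2.\tag{A2}$$
Indeed, $\kappa=w/(w+t)$, and
$$\varepsilon\langle\chi,y\rangle\le\frac t2\left(\frac{\|y\|^2}{(w+t)^2}+\sigma_i^2\right).$$

*Setting I.* Take $\alpha=0$. Since $\lambda=0$, (A1) gives
$$\mathscr E\ge\|y\|^2-\|d\|^2=(1-\varepsilon^2)\|y\|^2,$$
which is (A2).

*Setting II.* We first show that, for bounded differences,
$$\langle e,\chi\rangle\le P.\tag{A3}$$
Expand $\psi,g,\chi$ into Doob martingale differences along the inputs of the block. Given the earlier inputs, each $j$th difference is $s_j$ times a $[-1,1]$-valued variable, minus its mean. Differences with distinct indices are orthogonal. It therefore suffices to prove
$$\operatorname{Cov}(\psi-g,\chi)\le2\big(1-\operatorname{Cov}(\psi,g)\big)$$
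for random variables $\psi,g,\chi$ with values in $[-1,1]$.

After changing all signs if necessary, assume that $m:=\mathbb Ee\ge0$, and put $a:=\mathbb E|e|\ge m$. Since $1-\psi g\ge|e|$ and $\mathbb E\psi\,\mathbb Eg\ge-m^2/4$, the right side is at least $2a-m^2/2$. Since $e\le2$, the left side is at most
$$\mathbb E|e-m|=2\,\mathbb E(e-m)_+\le(2-m)\,\mathbb Ee_+\le2a-m^2.$$
This proves (A3).

Now write $y_\alpha:=y-\alpha\varepsilon re$ and $\beta:=1-\alpha\varepsilon$, so that
$$h=\kappa y_\alpha,\qquad d=\varepsilon(y_\alpha+\alpha re),\qquad\beta-\kappa=(1-\alpha)\varepsilon.$$
As $2\lambda=\kappa^2$, (A1) becomes $\mathscr E=\|y_\alpha\|^2+R(\alpha)$, where
$$R(\alpha):=r^2\big[(\beta^2-\kappa^2)\|e\|^2+(1-\kappa^2)S+\tfrac12\kappa^2P\big]-2(1-\alpha)\varepsilon r\langle y_\alpha,e\rangle.$$
Let $\alpha$ be the least point of $[0,1]$ at which $R\ge0$. It exists because $R$ is continuous and $R(1)\ge0$. If $\alpha=0$, then (A2) holds, since $w+t=\rho$.

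Otherwise $R(0)<0$. This forces $e\ne0$, and hence $P>0$ and $R(1)>0$. Thus $0<\alpha<1$ and $R(\alpha)=0$. In particular $\mathscr E=\|y_\alpha\|^2$, which gives (7a).

Condition (5) says that $r\kappa^2\ge4\varepsilon\rho$. Solving $R(\alpha)=0$ and using $(1-\kappa^2)/\varepsilon\ge1$, we obtain
$$2\langle y_\alpha,e\rangle\ge r\beta\|e\|^2+rS+\frac{2\rho P}{1-\alpha}.\tag{A4}$$
By (A3), (A4) and $\beta\ge1-\alpha$,
$$\langle y_\alpha-\rho\chi,e\rangle\ge\frac{r(1-\alpha)\|e\|^2}{2}+\frac{\alpha\rho P}{1-\alpha}\ge\sqrt{2\alpha\rho rP}\,\|e\|.$$
The Cauchy–Schwarz inequality and (A3) now give $\|y_\alpha-\rho\chi\|^2\ge2\alpha\rho r\langle e,\chi\rangle$. Hence
$$2\rho\langle\chi,y_\alpha+\alpha re\rangle\le\|y_\alpha\|^2+\rho^2\sigma_i^2,$$
which is (7b).

Finally, direct expansion gives
$$\kappa\|u\|^2+\varepsilon r^2\|g\|^2-\|h+rg\|^2=\kappa\varepsilon\Big[\|y_\alpha\|^2+\alpha r\big(2\langle y_\alpha,e\rangle+\alpha\varepsilon r\|e\|^2+2r\langle e,g\rangle\big)\Big].$$
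By (A4), the inner parenthesis is at least
$$r\big(S+\|e\|^2+2\langle e,g\rangle\big)=r(\sigma_i^2-\|g\|^2)\ge0.$$
This proves (7c). $\square$

### Proof of Proposition 4.2

Put $\eta_0:=\min\{1/4,\eta\rho^2/6\}$ and $K:=1/\eta_0$. Constants $C$ depend only on $r,t,\eta$. We choose $\sigma$ small and then $T_0$ large.

While considering block $i$, we condition on all earlier steps. A random quantity is called $O(\sigma^m)$ if each of its finite-order conditional $L^\ell$ norms is at most $C_\ell\sigma^m$, uniformly in the past. By Hölder's inequality, orders add under multiplication.

For $v\in\mathscr C_i$, Theorem 2.1 gives $v(\xi)=O(\sigma)$ and $e^{C|v(\xi)|}=O(1)$. The same holds at $\xi'$, and hence at $X_i$ and $Y_i$, which belong to $\{\xi,\xi'\}$. By Minkowski's inequality, such bounds survive averaging over a parameter.

*Step 1: the estimated increment and the weight.* For a continuation $z$ of the blocks after $i$, write
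$$F(X_{<i},x,z)=m_z+\chi_z(x),\qquad F(Y_{<i},x,z)=m'_z+\psi_z(x),$$
with $\chi_z,\psi_z\in\mathscr C_i$. Put $g=g_i:=\int\psi_z\,d\mu_{>i}(z)\in\mathscr C_i$. These are the Doob increments along the pilot, so
$$\sum_ig_i(Y_i)=F(Y)-\mathbb E[F]\ge F(Y).\tag{A5}$$

Given $\xi$, the summands of $\hat g(\xi)$ are independent and have mean $g(\xi)$. They are also $O(\sigma)$. The Marcinkiewicz–Zygmund inequality therefore gives
$$\hat g(\xi)-g(\xi)=O(\sigma J^{-1/2})=O(\sigma^3).$$
Truncation changes a number $a$ by at most $4|a|^3$. Thus
$$G(\xi)=rg(\xi)+O(\sigma^3),\qquad G(\xi')=rg(\xi')+O(\sigma^3).\tag{A6}$$
In particular, $\bar G:=\int G\,d\mu_i$ satisfies $\mathbb E|\bar G|\le C\sigma^3$.

By symmetry in $\xi$ and $\xi'$, any two functions $A,B\in L^2(\mu_i)$ satisfy
$$\mathbb E\big[(A(\xi')-A(\xi))_+\,(B(\xi')-B(\xi))\big]=\operatorname{Cov}(A,B).\tag{A7}$$
So, given the auxiliary pairs $(\zeta^l,z^l)$, the block $X_i$ has density $1+G-\bar G$ with respect to $\mu_i$. Multiplying this density by $1/(1+G)$ leaves at most $1+2|\bar G|$. For bounded $B\ge0$ determined by the past, it follows that
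$$\mathbb E[W_iB(X_i)]\le(1+C\sigma^3)\int B\,d\mu_i.$$
For a measurable set $A$, apply this successively with $B(x)=\mu(A\mid X_{<i},x)$. Since $k\le3T/\sigma^2$, we get
$$\mathbb E[W\mathbb 1_A(X)]\le e^{3C\sigma T}\mu(A).$$
This proves (a) for small $\sigma$.

*Step 2: a potential and a change of measure.* Assume now that $\mu[F\ge rT]\ge p$. Let
$$\varphi(s):=K\log(1+e^{rT-s}).$$
Then $\varphi(s)\ge K(rT-s)_+$ and $-K<\varphi'<0$, and the second and third derivatives of $\varphi$ are bounded by $K$. We will define offsets $c_i,c_i'$ recursively, starting from $c_0=c_0'=0$. Put
$$Z_i:=\int\exp\Big(-\varphi\big(F(X_{\le i},z)+c_i\big)-\varphi\big(F(Y_{\le i},z)+c'_i\big)\Big)\,d\mu_{>i}(z).$$
The two paths are completed by the *same* continuation $z$. We have
$$0<Z_i\le1,\qquad Z_0\ge4^{-K}e^{-T/2}.\tag{A8}$$

At step $i$, define
$$\Phi_z(s,s'):=\exp\big(-\varphi(m_z+c_{i-1}+s)-\varphi(m'_z+c'_{i-1}+s')\big).$$
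Let $Z^\circ:=\int\Phi_z(0,0)\,d\mu_{>i}(z)$, and let $\nu$ be the probability measure with density $\Phi_z(0,0)/Z^\circ$. Taylor's theorem gives
$$\frac{\Phi_z(s,s')}{\Phi_z(0,0)}=1+b_zs+b'_zs'+Q_z(s,s')+\mathrm{Rem},\tag{A9}$$
where $0<b_z,b_z'<K$, the quadratic form $Q_z$ has coefficients bounded by $C$, and
$$|\mathrm{Rem}|\le C(|s|+|s'|)^3e^{K(|s|+|s'|)}.$$
The left side of (A9) is at least $e^{-K(|s|+|s'|)}$.

Define
$$b:=\int b_z\,d\nu,\qquad\chi:=\frac1b\int b_z\chi_z\,d\nu,\qquad b':=\int b'_z\,d\nu,\qquad\psi:=\frac1{b'}\int b'_z\psi_z\,d\nu.$$
Then $\chi,\psi\in\mathscr C_i$. Set $u=u_i:=b\chi+b'\psi$, and take $h=h_i$ and $\mathscr E=\mathscr E_i$ from Lemma 4.1. Update the offsets by
$$\Delta c:=c_i-c_{i-1}=\langle\chi,u-h-rg\rangle,\qquad\Delta c':=c'_i-c'_{i-1}=\langle\psi,u-h-\lambda rg\rangle.\tag{A10}$$
All these objects are determined before step $i$, and $\Delta c,\Delta c'=O(\sigma^2)$. They belong to the analysis only; the algorithm does not use them.

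Let $\tilde{\mathbb P}$ be the law of a trial in which, at each step, $\xi$ is drawn with density $L_i:=e^{h_i}/\int e^{h_i}d\mu_i$ and everything else is unchanged. Writing $\xi_i$ for the draw at step $i$, we have
$$\frac{d\tilde{\mathbb P}}{d\mathbb P}=e^\Lambda,\qquad\Lambda:=\sum_i\log L_i(\xi_i).$$
The function $h$ is a linear combination of $\chi,\psi,g$ with bounded coefficients. Hence
$$L_i(\xi)=1+h(\xi)+O(\sigma^2),\qquad\log L_i(\xi)=h(\xi)-\tfrac12\|h\|^2+O(\sigma^3).$$
In particular, every $O(\sigma^m)$ estimate remains valid under $\tilde{\mathbb P}$.

*Step 3: conditional means.* By (A6),
$$q=r(g(\xi')-g(\xi))_++O(\sigma^3)=O(\sigma).$$
For $v\in\mathscr C_i$,
$$\tilde{\mathbb E}\,v(X_i)=\mathbb E\big[L_i(\xi)\big(v(\xi)+q\,(v(\xi')-v(\xi))\big)\big].$$
The same formula holds for $Y_i$, with $\lambda q$ in place of $q$. So (A7) gives
$$\tilde{\mathbb E}\,v(X_i)=\langle v,h+rg\rangle+O(\sigma^3),\qquad\tilde{\mathbb E}\,v(Y_i)=\langle v,h+\lambda rg\rangle+O(\sigma^3).\tag{A11}$$
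Similarly, suppose that $\Psi$ is a function determined by the past that is $O(\sigma^2)$ at $(\xi,\xi)$, $(\xi',\xi)$ and $(\xi',\xi')$. Since $q$ and $L_i(\xi)-1$ are $O(\sigma)$,
$$\tilde{\mathbb E}\,\Psi(X_i,Y_i)=\int\Psi(x,x)\,d\mu_i(x)+O(\sigma^3).\tag{A12}$$

Put $Q(x,y):=\int Q_z(\chi_z(x),\psi_z(y))\,d\nu(z)$. By the definition of the potential,
$$Z_{i-1}=\iint\Phi_z(\chi_z(x),\psi_z(x))\,d\mu_i(x)\,d\mu_{>i}(z),$$
$$Z_i=\int\Phi_z\big(\chi_z(X_i)+\Delta c,\ \psi_z(Y_i)+\Delta c'\big)\,d\mu_{>i}(z).$$
Insert (A9) into both. Jensen's inequality and the lower bound following (A9) show that $Z^\circ/Z_i$ and $Z^\circ/Z_{i-1}$ are $O(1)$. We may therefore take logarithms, using
$$\big|\log a-(a-1)+\tfrac12(a-1)^2\big|\le|a-1|^3\max\{1,1/a\}.$$
With $A_i:=b\chi(X_i)+b'\psi(Y_i)$, this yields
$$\log(Z_{i-1}/Z^\circ)=\int Q(x,x)\,d\mu_i(x)+O(\sigma^3),$$
$$\log(Z_i/Z^\circ)=A_i+b\,\Delta c+b'\Delta c'+Q(X_i,Y_i)-\tfrac12A_i^2+O(\sigma^3).$$

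By (A10) and (A11), the first three terms of the last line have total mean $\|u\|^2+O(\sigma^3)$. By (A12), the $Q$ terms cancel in the mean, and $\tilde{\mathbb E}A_i^2=\|u\|^2+O(\sigma^3)$. Hence
$$\tilde{\mathbb E}\,\log(Z_i/Z_{i-1})=\tfrac12\|u\|^2+O(\sigma^3).\tag{A13a}$$
By (A6), $-\log W_i=rg(X_i)-\frac12r^2g(X_i)^2+O(\sigma^3)$. Together with (A11), (A12) and the expansion of $L_i$, this gives
$$\tilde{\mathbb E}\,g(Y_i)=\langle g,h+\lambda rg\rangle+O(\sigma^3),\tag{A13b}$$
$$\tilde{\mathbb E}\,\log L_i(\xi)=\tfrac12\|h\|^2+O(\sigma^3),\tag{A13c}$$
$$\tilde{\mathbb E}\,\big[\log L_i(\xi)-\log W_i\big]=\tfrac12\|h+rg\|^2+O(\sigma^3).\tag{A13d}$$

*Step 4: summation.* Each of the four random increments in (A13) is $O(\sigma)$. After subtracting conditional means, each of their sums is therefore a martingale with variance at most $Ck\sigma^2\le3CT$. By Chebyshev's inequality there is an event $E$ with $\tilde{\mathbb P}(E)\ge1/2$ on which each sum differs from the sum of its main terms in (A13) by at most $C(\sqrt T+\sigma T)$.

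Choose $\sigma$ and $T_0$ so that this error and $K\log4$ are both at most $\eta_0T$. The following estimates hold on $E$.

By (A8) and (A13a),
$$\tfrac12\sum_i\|u_i\|^2-\log Z_k\le(\tfrac12+2\eta_0)T.$$
Both terms on the left are non-negative. So $\sum_i\|u_i\|^2\le(1+4\eta_0)T$ and $-\log Z_k\le T$. Since $\varphi(s)\ge K(rT-s)_+$, the latter bound gives
$$F(X)+c_k\ge(r-\eta_0)T,\qquad F(Y)+c'_k\ge(r-\eta_0)T.\tag{A14}$$

The second inequality in (A14), with (A5) and (A13b), implies
$$c'_k+\sum_i\langle g_i,h_i+\lambda rg_i\rangle\ge(r-2\eta_0)T.$$
Summing (6) and using (A10), we obtain
$$\sum_i\mathscr E_i\le(1+4\eta_0)T+r^2T-2r(r-2\eta_0)T\le(\rho^2+8\eta_0)T.$$

Now sum the three inequalities of Lemma 4.1. From (7b), $c_k\le(t+4\eta_0/\rho^2)T$, and so (A14) gives
$$F(X)\ge(r-t-\eta)T.$$
From (7a), (A13c) and $w\le\rho$,
$$\Lambda\le(\tfrac12w^2+5\eta_0)T.$$
From (7c), (A13d) and $\kappa+\varepsilon r^2=1-\varepsilon\rho^2$,
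$$\Lambda-\log W\le\big(\tfrac12(1-\varepsilon\rho^2)+3\eta_0\big)T.$$

By the definition of $\tau$, it follows that
$$\mathbb P[\text{alarm}]\ge\tilde{\mathbb E}\big[\mathbb 1_E\,e^{-\Lambda}\min\{1,W/\tau\}\big]\ge\tfrac12\exp\big(-(\tfrac12w^2+5\eta_0)T\big).$$
Since $6\eta_0\le\eta$ and $e^{\eta_0T}\ge2$, this proves (b). $\square$

### Proof of Theorem 4.3

Choose $0<t_1<t$ so close to $t$ that the corresponding parameter $w_1$ satisfies $w_1^2\le w^2+\gamma/2$. If $t$ satisfies (5), so does $t_1$. Let $\varepsilon_1$ and $\tau_1$ be the other parameters for $t_1$, and choose
$$0<\eta<\min\{t-t_1,\ \varepsilon_1\rho^2/10,\ \gamma/16\}.$$
Take $\sigma$ and $T_0$ from Proposition 4.2. Run
$$m:=\big\lceil\exp\big((w_1^2/2+2\eta)T\big)\big\rceil$$
independent trials with parameter $t_1$, and certify if none raises an alarm. The number of evaluations is $O(Tm)$, which is at most $p^{-w^2-\gamma}$ for small $p$. Put $c:=2\eta$, so that $e^{\eta T}=p^{-c}$.

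If $\mu[f\le\theta]\ge p$, Proposition 4.2(b) bounds the probability of no alarm by $\exp(-e^{\eta T})$.

Suppose instead that $\mu[f<\theta+\delta]\le p^{1-c}$. Since $t_1+\eta<t$, the event in Proposition 4.2(a) is contained in the near-failure event. The probability of some alarm is therefore at most
$$m\,\tau_1^{-1}e^{2\eta T}e^{-T/2}\le2\exp\big((4\eta-\varepsilon_1\rho^2/2)T\big)\le2p^c.$$

The proofs above use only independence and the stated properties of $\mathscr C_i$. In class $\mathscr B$ these hold for any product measure. $\square$

### Proof of Proposition 5.1

For each $\omega$, the variables $U$ and $V$ are independent and symmetric under $\mu$, with variance at most $T$. For fixed $a\ge0$ and $b\in\mathbb R$,
$$\mu[U\ge aT+b]=e^{-a^2T/2+o(T)},\qquad\mu[V\ge aT+b]=e^{-a^2T/2+o(T)},\tag{A15}$$
uniformly in $\omega$.

In class $\mathscr B$, (A15) follows from the Gärtner–Ellis theorem [15], because (4) gives $T^{-1}\sum_j\log\cosh(zs_j)\to z^2/2$ for every real $z$. In class $\mathscr G$ it is the Gaussian tail estimate. There, $\Pi x'\ne x'$ has probability at most $e^{-\sqrt{nT}/2}$ by Theorem 2.1, which is negligible under (4). The Cauchy–Schwarz inequality and (A15) also show that $\mathbb E[V^*]\to0$.

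For uniformly random signs, Hoeffding's inequality gives
$$\sup_x\mathbb P_\omega[V(x)>vT]\le e^{-v^2T/2+o(T)}.\tag{A16}$$
In class $\mathscr G$ this uses $|\Pi x'|\le(1+o(1))\sqrt{n-1}$.

We next check that $F_0$ and $F_1$ belong to the stated class. In class $\mathscr B$, the functions $U$ and $V$ have subdiameters at most $2s_j$. This property is preserved by minima and by composition with $1$-Lipschitz functions. In class $\mathscr G$, the map $(U,V)$ is $\sqrt T$-Lipschitz into the Euclidean plane, and the responses in (i) and (iv) are $1$-Lipschitz functions of it. In (iv), the slope in $V$ is $0$ or $1$ because $v>r-t$.

Always $F_0\le F_1$. For large $T$ we have $\mathbb E[F_1]\le0$: in (i) and (iii) because $\mathbb E[V^*]\to0$, in (ii) because $F_1\le U$, and in (iv) because $F_1\le V$.

The response $F_1$ fails on the following events:

* (i) $U\ge\sqrt{r^2-t^2}\,T$ and $V\ge(v+t)T+r/t$;
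* (ii) $U\ge rT$ and $V\ge(v+t)T$;
* (iii) $V\ge(v+r)T+1$;
* (iv) $V\ge(v+t)T$.

By (A15), their probabilities are $p^{a+o(1)}$, where $a$ is respectively
$$r^2-t^2+(v+t)^2,\qquad r^2+(v+t)^2,\qquad(v+r)^2,\qquad(v+t)^2.$$
In the stated ranges, $a<1$. Hence, for small $p$ and every $\omega$, a valid procedure certifies $F_1$ with probability at most $1/3$. It certifies $F_0$ with probability at least $2/3$, because $F_0\le(r-t)T$.

Choose $\omega$ uniformly at random. Run a procedure with at most $m$ evaluations on $F_0$ and on $F_1$, using the same internal randomness. The evaluation points of the run on $F_0$ are independent of $\omega$. In (i)–(iii) this is because $F_0$ does not involve $\omega$, and in (iv) because there is only one batch.

The two runs coincide unless $V>vT$ at one of these points. By (A16),
$$\tfrac13\le m\,e^{-v^2T/2+o(T)},$$
that is, $m\ge p^{-v^2+o(1)}$. $\square$

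### Proof of Theorem 3.1

Under (4), the hypotheses of Theorem 4.3 hold for every $\gamma>0$ once $p$ is small enough. Setting I gives the upper bounds in (a) and (c), and setting II gives the upper bound in (b). The lower bounds follow from Proposition 5.1 by letting $v$ increase to the upper end of each non-empty range. $\square$
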